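# From Statistical Inference Back to Distributional Fidelity: Recovering a Censored Survival Distribution from Two-Group Cox Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic survival data are often validated by checking that Cox regressions return the same hazard ratios and standard errors as the real data. Recent theory shows that a generator close to the truth in Wasserstein distance passes such checks. We ask whether the converse holds, using only the simplest fits, which compare a covariate subgroup with its complement. For atomless covariates, these hazard ratios, unless all equal to one, determine the coefficients of every multivariable Cox model. They do not determine the distribution: an effect can be reversed for a third of the events without changing any partial likelihood. The sandwich variances supply the missing information. If the risk set drifts monotonically in some direction, then the hazard ratios, their sandwich variances, and the marginal law of the outcome determine the entire joint law. For analytic time densities we also find the sharp rate. Under random censoring, Cox accuracy $\varepsilon$ guarantees Wasserstein accuracy of order $1/\log(1/\varepsilon)$ and no better. Under purely administrative censoring, it guarantees a power of $\varepsilon$.

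## 1 Introduction

A generator of synthetic data can be judged by its distance from the true distribution or by the analyses it reproduces (Snoke et al., 2018). For time-to-event data, the second criterion usually means Cox regression. A typical validation compares marginal distributions, hazard ratios, and confidence intervals.

Liu, Zhao and Li (2026) connected the two criteria in one direction. Under regularity conditions, they bounded the errors in the population Cox coefficient and its sandwich covariance by a multiple of the Wasserstein distance $W_1$. They also showed that a generator can be tilted to match the coefficient of one chosen model exactly. Agreement on one model therefore says little about the generator. This raises the reverse question: *if a generator reproduces the Cox fits of all analysts, must it reproduce the distribution?*

There is reason to expect a negative answer. In least squares regression of $Y$ on arbitrary features of $X$, all coefficients and sandwich variances depend only on the law of $X$ and the first two conditional moments of $Y$. A Cox model with time-fixed regressors similarly compresses a time-varying effect into one number. We show that the answer is nevertheless positive, even if the analysts fit only unadjusted two-group models.

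We make three contributions.

**Information in hazard ratios.** We characterize the laws that share all two-group hazard ratios with the truth. They share its normalized partial likelihood in every working model, yet their effects can have the opposite sign over part of the follow-up.

**Equivalence of inferential and distributional fidelity.** Given the outcome margin, hazard ratios and sandwich variances identify the joint law. The generator need not satisfy proportional hazards or any censoring model. Consequently, convergence in $W_1$ is equivalent to convergence of the margins and of each two-group fit.

**The sharp rate of the converse.** The worst $W_1$ error compatible with Cox error $\varepsilon$ has exact order $1/\log(1/\varepsilon)$ when censoring can occur before the end of follow-up. It is polynomially small otherwise.

Section 2 gives notation and related work, Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

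## 2 Background and Related Work

### 2.1 Problem Setup and Notation

A record $(X,Y,\Delta)$ consists of covariates in a compact set $\mathcal X\subset\mathbb R^p$, a follow-up time in $[0,\tau]$, and an event indicator. Its true law is $P_0$, and a generator is another law $Q$. The *outcome margin* is the law of $(Y,\Delta)$. The ground metric for $W_1$ is $\|x-x'\|+|y-y'|+|\delta-\delta'|$.

Call a law $P$ *admissible* if $\pi_P:=P(\Delta=1)>0$ and $P(Y=\tau)>0$. Let $\mathcal Q$ be the class of admissible laws under which $X$ is atomless; one continuous covariate suffices. For admissible $P$ and bounded Borel $h$, put

$$S_P(t)=P(Y\ge t),\qquad F_P(dt)=P(Y\in dt,\Delta=1),\qquad \Lambda_P(t)=\int_{[0,t]}\frac{dF_P}{S_P},$$

$$\mu_P(h)=\mathbb E_P[h(X)\mid\Delta=1],\qquad v^P_h(t)=\mathbb E_P[h(X)\mid Y\ge t].$$

We omit the index $P$ when $P=P_0$.

A *working model* has a bounded Borel regressor $Z=\phi(X)$ of any finite dimension and need not be correctly specified. Define

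$$S^{(0)}_P(\beta,t)=\mathbb E_P[\mathbf 1(Y\ge t)e^{\beta^\top Z}],\qquad \bar Z_P=\nabla_\beta\log S_P^{(0)},$$

$$\ell_P(\beta)=\mathbb E_P[\Delta\{\beta^\top Z-\log S_P^{(0)}(\beta,Y)\}].$$

The score is $U_P=\nabla\ell_P$ and the information is $J_P=-\nabla^2\ell_P$. The score residual of Lin and Wei (1989) is

$$\xi_P=\Delta\{Z-\bar Z_P(\beta,Y)\}-e^{\beta^\top Z}\int_{[0,Y]}\frac{Z-\bar Z_P(\beta,t)}{S_P^{(0)}(\beta,t)}F_P(dt),$$

and $V_P=\mathbb E_P[\xi_P\xi_P^\top]$. The Cox coefficient is the unique root of $U_P$, when there is one. Its sandwich variance is $J_P^{-1}V_PJ_P^{-1}$ at that root. For $Z=\mathbf 1(X\in A)$, we denote them by $\beta_A(P)$ and $\Sigma_A(P)$.

Fix a countable dense set of cut points, none of which is an atom of a coordinate of $X$ under $P_0$. A *subgroup* is a set in the algebra generated by the sets $\{x_j\le c\}$ with $c$ a cut point, that is, a finite union of boxes. Let $\mathcal A$ be the countable family of subgroups $A$ for which $1/4\le P_0(X\in A)\le3/4$ and $\beta_A(P_0)$ exists.

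**Definition 1 (Cox discrepancy).** For $Q\in\mathcal Q$, let

$$\mathfrak D(Q)=d_{\rm TV}(Q_{Y,\Delta},P_{0,Y,\Delta})+\sup_{A\in\mathcal A}\big\{|\beta_A(Q)-\beta_A(P_0)|+|\Sigma_A(Q)-\Sigma_A(P_0)|\big\},$$

with $\mathfrak D(Q)=\infty$ if some $\beta_A(Q)$ does not exist.

Some information about the outcome margin is necessary, because Cox fits are invariant under increasing transformations of time.

### 2.2 Related Work

**From distributions to inference.** The closest work is Liu, Zhao and Li (2026), whose Theorems 2–4 bound Cox errors by distributional errors. Wang et al. (2026) give sharp rates in the same direction for the partially linear model. The generator of Kuo, Gallego and Jorm (2024) copies the real outcomes and aims to preserve hazard ratios, which is close to the setting of Definition 1. We know of no earlier converse.

**Misspecified Cox models.** Struthers and Kalbfleisch (1986) described the limit of the Cox estimator in one misspecified model, and Lin and Wei (1989) derived its variance. We treat the family of these quantities as the data of an inverse problem.

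**Identification and moment methods.** Our uniqueness and convergence statements are in the spirit of Cramér and Wold (1936). Elbers and Ridder (1982) and Fox et al. (2012) identify latent mixing laws by varying regressors; the latter recover moments from derivatives of a logistic mixture, much as we do for Theorem 1. Replacing randomized labels by deterministic ones is an idea of Dvoretzky, Wald and Wolfowitz (1951). Passing from moments to $W_1$ by polynomial approximation, with moment-matching lower bounds, follows Kong and Valiant (2017).

## 3 Theory for Recovering the Distribution from Cox Fits

### 3.1 Information in the Hazard Ratios

**Assumption 1 (Regular follow-up).** $P_0\in\mathcal Q$, $Y$ has no atom in $[0,\tau)$, $P_0(Y=\tau,\Delta=1)=0$, and $F$ has support $[0,\tau]$.

**Assumption 2 (Some effect is present).** $\mathbb E[\Delta\{h_1(X)-v_{h_1}(Y)\}]\ne0$ for some bounded $h_1$.

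This expectation is a Cox score at zero. Assumption 2 therefore holds as soon as one working model has a nonzero coefficient.

**Theorem 1 (Two-group hazard ratios determine all Cox coefficients).** Under Assumptions 1–2, the following are equivalent for $Q\in\mathcal Q$.

(i) $\beta_A(Q)=\beta_A(P_0)$ for every $A\in\mathcal A$.

(ii) For every bounded $h$, $\mu_Q(h)=\mu(h)$, and the law of $v_h^P(Y)$ under $P(\cdot\mid\Delta=1)$ is the same for $P=Q$ and $P=P_0$.

(iii) In every working model, $\ell_Q/\pi_Q-\ell/\pi$ is constant in $\beta$.

Thus a generator that matches all unadjusted comparisons also matches all adjusted ones, including those with interactions or splines. Part (ii) shows that hazard ratios record the compositions of the risk sets at event times, but not their order. The next result shows how much this can hide.

**Proposition 1 (A reversed effect invisible to every partial likelihood).** Under $P_0$, let $X$ be uniform on $[0,1]$, let the hazard be $e^{\beta_0x}$, and let censoring occur only at $\tau=1$. For all small $\beta_0>0$, there is $Q\in\mathcal Q$ with the same covariate and outcome margins such that $\ell_Q=\ell$ in every working model. Yet on a time interval containing one third of the events, the hazard under $Q$ is strictly decreasing in $x$.

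This generator also reproduces every model-based variance $J^{-1}$.

### 3.2 Information in the Sandwich Variances

**Assumption 3 (Drift of the risk set).** For some $h_0$ with $\|h_0\|_\infty\le1$, the function $u=v_{h_0}$ is strictly increasing on $[0,\tau]$.

**Remark 1.** Assumption 3 holds, for example, if the mean baseline age of those at risk falls throughout follow-up. If $Y$ has conditional hazard $\lambda_Y(t\mid x)$ on $[0,\tau)$, then

$$v_h'(t)=-\operatorname{Cov}\{h(X),\lambda_Y(t\mid X)\mid Y\ge t\}.$$

Suppose the event hazard is $\lambda_0(t)r(x)>0$, with $r(X)$ bounded and nondegenerate, and censoring is independent of the covariates and event time. Then $v_r'=-\lambda_0\operatorname{Var}\{r(X)\mid Y\ge t\}<0$ and $\mathbb E[\Delta\{r(X)-v_r(Y)\}]=-\int Sv_r'\,dt>0$. Assumptions 2–3 thus hold in every such model, although they require neither proportional hazards nor covariate-free censoring.

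**Theorem 2 (Cox fits determine the distribution).** Under Assumptions 1–3, if $Q\in\mathcal Q$ and $\mathfrak D(Q)=0$, then $Q=P_0$.

The proof constructs families of comparisons, indexed by a scalar $q$, along which the score variance splits into multiples of $q$, $1$, and $q^{-1}$. The coefficient of $q$ puts the risk sets in order. The coefficient of $q^{-1}$ determines which of the subjects leaving at each time are events.

The next result needs no uniformity over subgroups and allows discrete laws, such as the empirical distributions of synthetic samples.

**Corollary 1 (Equivalence of inferential and distributional fidelity).** Under Assumptions 1–3, let $Q_n$ be admissible laws with $\liminf_nQ_n(Y=\tau)>0$. Then $W_1(Q_n,P_0)\to0$ if and only if both of the following hold:

(i) the covariate and outcome margins of $Q_n$ converge weakly to those of $P_0$;

(ii) $\beta_A(Q_n)\to\beta_A(P_0)$ and $\Sigma_A(Q_n)\to\Sigma_A(P_0)$ for each fixed $A\in\mathcal A$.

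Within this class, a persistent $W_1$ error must therefore appear in a margin or in some fixed two-group analysis, however the generator is calibrated. The drift condition cannot be dropped.

**Proposition 2 (Failure without drift).** Let Assumption 1 hold. Suppose that on some nondegenerate interval $\mathcal J\subset[0,\tau)$ every $v_h$ is constant, and that $P_0(Y\in dy,\Delta=\delta\mid X)\ge c\,dy$ there for $\delta=0,1$ and some $c>0$. Then some $Q\ne P_0$ in $\mathcal Q$ has the same outcome margin as $P_0$ and the same coefficients and sandwich variances in every working model.

With independent exponential censoring, this covers both the absence of any effect and an effect that starts after a delay. The latter case shows that "strictly increasing" cannot be weakened to "nondecreasing and nonconstant" in Assumption 3.

### 3.3 Convergence Rate of the Converse

Define

$$\omega(\varepsilon)=\sup\{W_1(Q,P_0):Q\in\mathcal Q,\ \mathfrak D(Q)\le\varepsilon\}.$$

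Call a family of functions *uniformly analytic* on a compact interval if its members extend holomorphically, with a common bound, to a common complex neighborhood.

**Assumption 4 (Analytic time densities).** On $[0,\tau)$, $P_0(Y\in dy,\Delta=\delta\mid X=x)=f_\delta(y\mid x)\,dy$, where the functions $f_\delta(\cdot\mid x)$ are uniformly analytic on $[0,\tau]$. Moreover, $f_1$, $P_0(Y=\tau\mid X=x)$, and $u'$ are bounded below by a positive constant.

This holds in the models of Remark 1 with $r(x)=e^{\beta^\top x}$, an exponential or Gompertz baseline, and either exponential censoring or no censoring before $\tau$. No smoothness is required of $Q$.

**Theorem 3 (Sharp rate).** Under Assumptions 1–4, there are $c,C,\alpha>0$ such that the following hold for all small $\varepsilon>0$.

(i) **Random censoring.** If $P_0(\Delta=0,Y<\tau)>0$, then

$$\frac{c}{\log(1/\varepsilon)}\le\omega(\varepsilon)\le\frac{C}{\log(1/\varepsilon)}.$$

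The lower bound is attained by laws that have $\ell_Q=\ell$ in every working model and stay at a fixed positive total variation distance from $P_0$.

(ii) **Administrative censoring.** If $P_0(\Delta=0,Y<\tau)=0$, then $\omega(\varepsilon)\le C\varepsilon^\alpha$.

Under random censoring, Cox accuracy $n^{-K}$ therefore certifies only $W_1=O(1/\log n)$, however large $K$ is. The order of this bound does not depend on the covariate dimension.

## 4 Discussion

Two-group Cox fits characterize a survival distribution once its outcome margin is known. The characterization holds for sandwich variances and fails for model-based ones, which gives a reason to compare robust standard errors when validating a generator.

**Population quantities.** Our results concern population fits over infinitely many subgroups, which may be unions of many boxes. They do not provide a finite-sample test.

**Remaining questions.** We have not determined the best exponent in Theorem 3(ii) or the rates under finite smoothness. We also do not know whether the Cox fits alone, without the outcome margin, determine the law up to a change of time.

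## Appendix A. Proofs

Positive constants $c,C,\alpha$ may change from line to line. They depend on $P_0$ and the sample space, but not on $Q$, $\varepsilon$, $h$, or polynomial degrees. We use two classical facts.

**(F1) Two-constants theorem** (Ransford, 1995, Section 4.3). Let $D\subset\mathbb C$ be a bounded convex domain containing a nondegenerate closed segment $E$ and a compact set $K$. There is $\alpha>0$ such that every holomorphic $f$ with $|f|\le1$ on $D$ and $|f|\le\eta\le1$ on $E$ satisfies $|f|\le\eta^\alpha$ on $K$.

**(F2) Polynomial approximation** (DeVore and Lorentz, 1993). On a fixed compact interval, polynomials of degree $d$ approximate a uniformly analytic family within $Ce^{-cd}$. They approximate $1$-Lipschitz functions within $C/d$, by a bounded linear operator. The absolute values of the coefficients of a polynomial of degree $d$ sum to at most $C^{d+1}$ times its supremum norm.

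### A.1 Randomized Subgroups

Let $\Theta$ be the set of Borel functions $\theta:\mathcal X\to[1/3,2/3]$. For $\theta\in\Theta$, attach to each record a binary label $Z$ with $\Pr(Z=1\mid X,Y,\Delta)=\theta(X)$. For the Cox model with regressor $Z$,

$$\bar Z_P=\frac{e^\beta v^P_\theta}{1+(e^\beta-1)v^P_\theta},\qquad U_P=\pi_P\mu_P(\theta)-\int\bar Z_P\,dF_P,\qquad J_P=\int\bar Z_P(1-\bar Z_P)\,dF_P.\tag{1}$$

For admissible $P$, there is therefore a unique root $\beta_\theta(P)\in[-\log4,\log4]$, and $J_P\ge8\pi_P/81$ on this interval. Write $\Sigma_\theta(P)$ for the sandwich variance. Formula (1) also holds for $\theta=\mathbf 1_A$.

**Lemma 1 (Removing the randomization).** Let $P_0,Q\in\mathcal Q$ and $\theta\in\Theta$. There are $A_n\in\mathcal A$ such that $(\beta_{A_n},\Sigma_{A_n})(P)\to(\beta_\theta,\Sigma_\theta)(P)$ for both $P=P_0$ and $P=Q$.

*Proof.* Let $\nu$ be the sum of the two covariate laws, which is atomless. Take refining finite partitions that generate the Borel sets. In each cell $E$ of the $n$th partition, choose a subset of measure $\int_E\theta\,d\nu$. Let $A_n$ be a subgroup that differs from the union of these subsets by $\nu$-measure at most $1/n$.

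Then $\int g\mathbf 1_{A_n}d\nu\to\int g\theta\,d\nu$ whenever $g$ is constant on the cells of one partition, and hence for all $g\in L^1(\nu)$. Conditioning on $X$ gives, for bounded $g$,

$$\mathbb E_P[\mathbf 1_{A_n}(X)g(Y,\Delta)]\to\mathbb E_P[\theta(X)g(Y,\Delta)].\tag{2}$$

So $\mu_P(\mathbf 1_{A_n})\to\mu_P(\theta)$ and $v^P_{\mathbf 1_{A_n}}\to v_\theta^P$ pointwise. By (1), the scores and informations converge locally uniformly in $\beta$. The roots therefore exist for large $n$ and converge. With $g=1$ in (2), this also shows that $A_n\in\mathcal A$ eventually.

At these roots, the residuals $\xi_n(z,y,\delta)$ converge pointwise and boundedly. Their second moments are

$$\mathbb E_P\big[\xi_n^2(0,Y,\Delta)+\mathbf 1_{A_n}(X)\{\xi_n^2(1,Y,\Delta)-\xi_n^2(0,Y,\Delta)\}\big].$$

Dominated convergence and (2) give the required limit. ∎

For bounded $w$ with $\inf w>0$, define

$$G_{P,j}(w)=\mathbb E_P[v_w^P(Y)^{-j}\mid\Delta=1],\qquad I_j=\int_{[0,Y]}(v_w^P)^{-j}\,d\Lambda_P,\qquad L=\frac{\Delta}{v_w^P(Y)}+I_1.$$

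The random variables $I_j$ and $L$ depend on $P$ and $w$.

**Lemma 2 (Reparametrization).** Let $0<a<b$ and $\theta\in\Theta$. Put

$$w=a+(b-a)\theta,\quad\Omega=a+(b-a)Z,\quad s=a+b,\quad q=ab,\quad\kappa=\frac q{b-a}.$$

At $\beta=\log(b/a)$,

$$U_P=\frac{\kappa\pi_P}{q}\{\mu_P(w)+qG_{P,1}(w)-s\},\tag{3}$$

$$J_P=\kappa^2\pi_P\Big\{\frac{sG_{P,1}(w)-1}{q}-G_{P,2}(w)\Big\},\qquad\xi_P=\kappa\Big(L-\frac\Delta\Omega-\Omega I_2\Big).\tag{4}$$

*Proof.* We have $e^{\beta Z}=\Omega/a$ and $S_P^{(0)}=S_Pv_w^P/a$. Also

$$Z=\kappa\Big(\frac1a-\frac1\Omega\Big),\qquad\bar Z_P=\kappa\Big(\frac1a-\frac1{v_w^P}\Big),\qquad1-\bar Z_P=\kappa\Big(\frac1{v_w^P}-\frac1b\Big).$$

Substitute these into the definitions, using $1/\Omega=(s-\Omega)/q$ for (3). ∎

**A family of labels with fixed $w$.** Under Assumption 2, normalize $h_1$ so that $\|h_1\|_\infty\le1$ and its score at zero is positive. Let $\theta_*=1/2+h_1/10$. Its score at zero is also positive, so $q_*=\exp\beta_{\theta_*}(P_0)\in(1,4]$. Put $w_*=1+(q_*-1)\theta_*$.

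For $(w,q)$ near $(w_*,q_*)$, set

$$s=\mu(w)+qG_1(w),\tag{5}$$

let $a<b$ be the roots of $z^2-sz+q$, and put $\theta_{w,q}=(w-a)/(b-a)$. By (3), the roots at $(w_*,q_*)$ are $1$ and $q_*$, and the label function is $\theta_*$.

By continuity, there is $r_0\in(0,1/4]$ with the following property. For

$$w\in\mathcal N:=\{w:\|w-w_*\|_\infty\le r_0\},\qquad|q-q_*|\le r_0,$$

the roots are positive and distinct, $\theta_{w,q}\in\Theta$, and $c\le\kappa\le C$. By (3) and (5),

$$\beta_{\theta_{w,q}}(P_0)=\log(b/a).$$

We can thus vary $q$ while $w$, and hence $G_{P,j}$, $I_j$, and $L$, stay fixed.

### A.2 Proof of Theorem 1 (Two-group hazard ratios determine all Cox coefficients)

**Step 1: (i) implies (ii).** By Lemma 1, $\beta_\theta(Q)=\beta_\theta(P_0)$ on $\Theta$. Applying (3) under $Q$ to $\theta_{w,q}$ gives

$$\mu_Q(w)+qG_{Q,1}(w)=\mu(w)+qG_1(w)$$

for an interval of $q$. Hence $\mu_Q=\mu$ and $G_{Q,1}=G_1$ on $\mathcal N$.

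The first identity extends to all bounded functions by linearity. The second extends to all bounded $w$ with $\inf w>0$, because both sides are analytic along the segment from $w_*$ to $w$. For small $\lambda$,

$$G_{P,1}(1+\lambda h)=\sum_{k\ge0}(-\lambda)^k\,\mathbb E_P[v_h^P(Y)^k\mid\Delta=1].\tag{6}$$

The two bounded variables in (ii) therefore have the same moments, and so the same law.

**Step 2: The remaining implications.** With $w=e^{\beta^\top\phi}$,

$$\frac{\ell_P(\beta)}{\pi_P}=\mu_P(\beta^\top\phi)-\mathbb E_P[\log v_w^P(Y)\mid\Delta=1]-\mathbb E_P[\log S_P(Y)\mid\Delta=1].\tag{7}$$

The last term is free of $\beta$, so (ii) implies (iii). Under (iii), the scores are proportional, which gives (i). ∎

### A.3 Proof of Proposition 1 (A reversed effect)

Write $r(x)=e^{\beta_0x}$, $\bar r=v_r=-S'/S$, and $H=(1-S)/\pi$. Let $\zeta$ be the piecewise linear map through $(0,0)$, $(1/3,1)$, $(2/3,0)$, and $(1,1)$. It preserves Lebesgue measure on $[0,1]$. Hence $\sigma=H^{-1}\circ\zeta\circ H$ preserves $F$ and fixes $0$ and $\tau$.

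Keep the covariate law and the censoring, and give $Q$ the conditional survival function

$$S(t)\,\frac{e^{-r(x)\sigma(t)}}{S(\sigma(t))}.$$

The corresponding hazard is

$$\bar r(t)+\sigma'(t)\{r(x)-\bar r(\sigma(t))\}.$$

As $\beta_0\to0$, $r$ and $\bar r$ tend uniformly to one, while $|\sigma'(t)|=3H'(t)/H'(\sigma(t))$ stays bounded. The hazard is therefore positive for small $\beta_0$. It is strictly decreasing in $x$ where $1/3<H(t)<2/3$.

Averaging over $X$ gives $S_Q=S$ and $v_h^Q=v_h\circ\sigma$. Moreover,

$$\pi\mu_Q(h)=v_h^Q(0)-S(\tau)v_h^Q(\tau)=\pi\mu(h).$$

Since $\sigma$ preserves $F$, (7) gives $\ell_Q=\ell$. ∎

### A.4 Moments Determined by the Cox Fits

Define the Volterra operator

$$\mathcal Kf(y)=f(y)+\int_0^yf\,d\Lambda.$$

Under Assumption 1, $\Lambda$ is continuous and bounded, and $\mathcal K$ is invertible on $C[0,\tau]$:

$$\mathcal K^{-1}f(y)=f(y)-\int_0^ye^{\Lambda(t)-\Lambda(y)}f(t)\,d\Lambda(t).\tag{8}$$

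**Lemma 3 (Moment relations).** Under Assumptions 1–2, let $Q\in\mathcal Q$ satisfy $\mathfrak D(Q)\le\varepsilon$, with $\varepsilon\ge0$ small. There is a law $\widetilde Q$ with the outcome margin of $P_0$ and $d_{\rm TV}(Q,\widetilde Q)\le\varepsilon$ for which the following hold. Marking its quantities by tildes, for all $\|h\|_\infty\le1$ and $k\ge0$,

$$|\widetilde\mu(h)-\mu(h)|\le C\varepsilon,\tag{9}$$

$$\Big|\int(\widetilde v_h^{\,k}-v_h^k)\,dF\Big|\le C^{k+1}\varepsilon^\alpha,\tag{10}$$

$$\Big|\int(\widetilde v_h-v_h)\Lambda\,dF\Big|\le C\varepsilon^\alpha,\tag{11}$$

$$\Big|\widetilde{\mathbb E}\big[\Delta\{h(X)-\mu(h)\}\mathcal K(\widetilde v_h^{\,k})(Y)\big]-\mathbb E\big[\Delta\{h(X)-\mu(h)\}\mathcal K(v_h^k)(Y)\big]\Big|\le C^{k+1}\varepsilon^\alpha.\tag{12}$$

*Proof.* **Step 1: Matching the outcome margin.** Form $\widetilde Q$ from the outcome margin of $P_0$ and a version of the conditional law of $X$ given $(Y,\Delta)$ under $Q$. Then $d_{\rm TV}(Q,\widetilde Q)\le\varepsilon$.

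Consider $\theta\in\Theta$, $|\beta|\le\log4$, and laws with $S_P(\tau)\ge S(\tau)/2$ and $\pi_P\ge\pi/2$. The quantities $U_P,J_P,V_P$ are built from expectations of bounded functions by sums, products, and division by $S_P^{(0)}\ge S(\tau)/8$. They are therefore uniformly bounded, and uniformly Lipschitz in $\beta$ and in $P$ under total variation. Also $J_P\ge c$.

By Lemma 1, $\beta_\theta(Q)$ and $\Sigma_\theta(Q)$ are within $\varepsilon$ of their values under $P_0$. Consequently, at $\beta=\beta_\theta(P_0)$,

$$|\widetilde U|+|\widetilde V/\widetilde J^2-V/J^2|\le C\varepsilon.\tag{13}$$

**Step 2: The score.** Apply (3) and (13) to $\theta_{w,q}$ at $q=q_*\pm r_0$. Solving the two linear relations gives

$$|\widetilde\mu(w)-\mu(w)|+|\widetilde G_1(w)-G_1(w)|\le C\varepsilon,\qquad w\in\mathcal N.$$

Comparing $w_*+r_0h$ with $w_*$ proves (9).

**Step 3: Analytic continuation.** Let $\Phi$ be a functional on complex-valued functions $w$ with $\operatorname{Re}w\ge1/4$ and $|w|\le7$. Suppose that it is bounded by $C$, holomorphic along complex lines, and at most $C\varepsilon^\alpha$ in modulus on $\mathcal N$. We claim that, after changing $C$ and $\alpha$,

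$$\frac1{k!}\Big|\partial_\lambda^k\Phi(w+\lambda h)\big|_{\lambda=0}\Big|\le C4^k\varepsilon^\alpha\tag{14}$$

for all real $w,h$ with $3/4\le w\le5$ and $\|h\|_\infty\le1$.

First let $w'$ be real with $1/2\le w'\le6$. The function $\lambda\mapsto\Phi(w_*+\lambda(w'-w_*))$ is bounded and holomorphic within distance $1/20$ of $[0,1]$. It is $O(\varepsilon^\alpha)$ on $[0,r_0/5]$, so (F1) gives $|\Phi(w')|\le C\varepsilon^\alpha$.

Hence $\lambda\mapsto\Phi(w+\lambda h)$, which is bounded and holomorphic for $|\lambda|<1/2$, is $O(\varepsilon^\alpha)$ on $[-1/4,1/4]$. Applying (F1) again bounds it on $|\lambda|=1/4$. Cauchy's estimate gives (14).

Take $\Phi=\widetilde G_1-G_1$. Then (6) gives (10). Since $G_{P,2}(w)=-\partial_\lambda G_{P,1}(w+\lambda)|_{\lambda=0}$, we also have $|\widetilde G_2-G_2|\le C\varepsilon^\alpha$ on $\mathcal N$. By (4), $|\widetilde J-J|\le C\varepsilon^\alpha$ for the labels $\theta_{w,q}$. For these labels, (13) now yields

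$$|\widetilde V-V|\le C\varepsilon^\alpha.\tag{15}$$

**Step 4: Splitting the variance.** Since $\Omega^2=s\Omega-q$, equation (5) gives, under either law,

$$\mathbb E_P[\Omega^2\mid X,Y,\Delta]=\mu(w)w(X)+q\{G_1(w)w(X)-1\},$$

$$\mathbb E_P[\Omega^{-1}\mid X,Y,\Delta]=G_1(w)-\{w(X)-\mu(w)\}/q.$$

Squaring the residual in (4) therefore gives

$$V_P/\kappa^2=qM_P^+(w)+M_P^0(w)+\frac2qM_P^-(w)+\mathbb E_P[\Delta\Omega^{-2}],$$

where

$$M_P^+(w)=\mathbb E_P[\{G_1(w)w(X)-1\}I_2^2],\qquad M_P^-(w)=\mathbb E_P[\Delta\{w(X)-\mu(w)\}L],$$

$$M_P^0(w)=\mathbb E_P[L^2+2\Delta I_2-2w(X)LI_2-2G_1(w)\Delta L+\mu(w)w(X)I_2^2].$$

None of these three depends on $q$. The remaining term equals $\pi\{a^{-2}+(b^{-2}-a^{-2})\mu_P(\theta_{w,q})\}$. By (9), it differs by $O(\varepsilon)$ between $\widetilde Q$ and $P_0$.

Use (15) at $q=q_*-r_0,q_*,q_*+r_0$. The three vectors $(q,1,2/q)$ are linearly independent, so $|\widetilde M^\pm-M^\pm|\le C\varepsilon^\alpha$ on $\mathcal N$. Both differences are bounded and holomorphic on the set in Step 3, since $\operatorname{Re}v_w^P\ge1/4$ there. Thus (14) applies to them.

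**Step 5: Taylor coefficients.** At $w=1$ we have $G_1=1$ and $I_2=\Lambda(Y)$. Hence, with $\bar v=\pi^{-1}\int v_h\,dF$,

$$\partial_\lambda M_P^+(1+\lambda h)\big|_{\lambda=0}=\mathbb E_P[\{h(X)-\bar v\}\Lambda(Y)^2]=2\int(v_h^P-\bar v)\Lambda\,dF.$$

The last equality uses $\Lambda(Y)^2=2\int\mathbf 1(Y\ge t)\Lambda\,d\Lambda$ and $S\,d\Lambda=dF$. This proves (11).

Finally, $\Delta L=\Delta\,\mathcal K(1/v_w^P)(Y)$. The coefficient of $\lambda^{k+1}$ in $M_P^-(1+\lambda h)$ is therefore

$$(-1)^k\,\mathbb E_P\big[\Delta\{h(X)-\mu(h)\}\mathcal K((v_h^P)^k)(Y)\big].$$

This proves (12). ∎

For later use, define the signed measure and bilinear form

$$R(dx,dy)=(\widetilde Q-P_0)(X\in dx,Y\in dy,\Delta=1),\qquad\mathcal R(h,f)=\int h(x)\,\mathcal Kf(y)\,dR.$$

We have $|\mathcal R(h,f)|\le C\|h\|_\infty\|f\|_\infty$. Also $\mathcal R(1,f)=0$, because the outcome margins agree.

### A.5 Proof of Theorem 2 (Cox fits determine the distribution)

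Apply Lemma 3 with $\varepsilon=0$. Then $\widetilde Q=Q$ and the left sides of (9)–(12) vanish. Put $\widetilde u=\widetilde v_{h_0}$. By Assumption 1, all $v_h$ and $\widetilde v_h$ are continuous, and $\Lambda$ is strictly increasing. By Assumption 3, polynomials in $u$ are dense in $C[0,\tau]$.

**Step 1: Ordering the risk sets.** Choose a strictly convex $\Psi\in C^1[-1,1]$ with $\Psi'(u(t))=\Lambda(t)$. This is possible because $u$ and $\Lambda$ are continuous and strictly increasing. By (10) and the Weierstrass theorem, $\int\Psi(\widetilde u)\,dF=\int\Psi(u)\,dF$. Together with (11), this gives

$$\int\big\{\Psi(\widetilde u)-\Psi(u)-\Psi'(u)(\widetilde u-u)\big\}\,dF=0.\tag{16}$$

The integrand is nonnegative and vanishes only where $\widetilde u=u$. Continuity and the full support of $F$ give $\widetilde u=u$ everywhere.

**Step 2: The law of $(X,Y)$.** Apply (10), with exponent $k+1$, to $(h_0+\lambda h)/2$ for $|\lambda|\le1$. The coefficient of $\lambda$ gives

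$$\int u^k(\widetilde v_h-v_h)\,dF=0,\qquad k\ge0.$$

By density, $\widetilde v_h=v_h$ for every bounded $h$. Since the two laws share $S$, they give the same law to $(X,Y)$.

**Step 3: Separating events from censoring.** Now (12) reads $\mathcal R(h,v_h^k)=0$. Taking $h=h_0$ shows that $\mathcal R(h_0,f)=0$ for every continuous $f$. Taking $(h_0+\lambda h)/2$ and extracting the coefficient of $\lambda$ gives

$$\mathcal R(h,u^k)+k\,\mathcal R(h_0,u^{k-1}v_h)=0,\tag{17}$$

where the second term is absent for $k=0$. That term vanishes, so $\mathcal R(h,f)=0$ for all bounded $h$ and continuous $f$. Since $\mathcal K$ is onto, $R=0$. With Step 2, this gives $Q=P_0$. ∎

### A.6 Proof of Corollary 1 (Equivalence of inferential and distributional fidelity)

The sample space is compact, so convergence in $W_1$ is equivalent to weak convergence.

**Step 1: Continuity.** Suppose $Q_n$ converges weakly to a law $Q$ with the covariate and outcome margins of $P_0$. Fix $A\in\mathcal A$ and let $\beta_n\to\beta$. We claim that

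$$(U_{Q_n},J_{Q_n},V_{Q_n})(\beta_n)\to(U_Q,J_Q,V_Q)(\beta),\qquad J_Q(\beta)>0.\tag{18}$$

The boundary of $A$ is $Q$-null, so the laws of $(Z,Y,\Delta)$ converge weakly. For each $\tau'<\tau$, the monotone functions $Q_n(Z=z,Y\ge t)$ converge uniformly on $[0,\tau']$, because their limits are continuous. The denominators $S^{(0)}_{Q_n}$ stay bounded away from zero, and $F_{Q_n}$ converges weakly to the atomless measure $F$.

Thus the integrands defining $U,J,V$, as functions of $(z,y,\delta)$, are uniformly bounded. They converge to continuous limits, uniformly outside $\{\delta=1,y>\tau'\}$. The probability of this set tends to $F((\tau',\tau])$, which can be made arbitrarily small. This proves the convergence in (18).

Near $t=0$, both groups have positive probability of being at risk. Since $F$ has full support, (1) gives $J_Q>0$.

**Step 2: The two implications.** If $Q_n\to P_0$, then (i) is immediate, and (ii) follows from (18) and strict monotonicity of the limiting score.

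Conversely, assume (i) and (ii), and let $Q$ be a subsequential limit. It has the margins of $P_0$, so $Q\in\mathcal Q$. Applying (18) with $\beta_n=\beta_A(Q_n)$ for each $A$ gives $\mathfrak D(Q)=0$. By Theorem 2, $Q=P_0$. Compactness completes the proof. ∎

### A.7 Proof of Proposition 2 (Failure without drift)

**Step 1: Perturbations preserving the bivariate margins.** Let $\chi$ and $\rho$ be bounded, with $\mathbb E\chi(X)=0$ and $\int_0^\tau\rho\,dy=0$. Consider

$$Q(dx,dy,\{\delta\})=P_0(dx,dy,\{\delta\})+(2\delta-1)\chi(x)\rho(y)\,P_{0,X}(dx)\,dy.\tag{19}$$

Whenever this measure is nonnegative, it is a law with the same $(X,Y)$, $(X,\Delta)$, and $(Y,\Delta)$ margins as $P_0$. In every working model it therefore has the same $\ell$ and the same residual function $\xi(x,y,\delta)$. Moreover,

$$V_Q-V=\iint\chi(x)\rho(y)\Gamma(x,y)\,dy\,P_{0,X}(dx),\tag{20}$$

where $\Gamma(x,y)=(\xi\xi^\top)(x,y,1)-(\xi\xi^\top)(x,y,0)$.

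**Step 2: Choice of perturbation.** On $\mathcal J$, both $\bar Z(\beta,\cdot)$ and $S^{(0)}(\beta,\cdot)/S$ are constant. Hence $\xi(x,y,1)-\xi(x,y,0)$ is constant in $y$ there, and $\xi(x,y,0)$ is affine in $\Lambda(y)$. It follows that $\Gamma$ is affine in $\Lambda(y)$ on $\mathcal J$.

Choose a nonzero bounded $\rho$, supported on $\mathcal J$ and orthogonal to $1$ and $\Lambda$. Choose a nonzero centered $\chi$ small enough that (19) is nonnegative. Then $Q\ne P_0$, while (20) vanishes in every working model. ∎

### A.8 Proof of Theorem 3 (Sharp rate)

We first record a consequence of (F2). Let $\mathcal L$ be a linear functional on the continuous functions on a fixed compact interval, with $\|\mathcal L\|\le C$. Then

$$|\mathcal L(z^j)|\le C^{j+1}\varepsilon^\alpha\ \text{ for all }j\ge0\quad\Longrightarrow\quad|\mathcal L(f)|\le C\varepsilon^{\alpha'}\tag{21}$$

for some $\alpha'>0$, uniformly over any uniformly analytic family of $f$. Indeed, (F2) gives $|\mathcal L(f)|\le Ce^{-cd}+C^{d+1}\varepsilon^\alpha$, and we take $d$ to be a small multiple of $\log(1/\varepsilon)$.

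By Assumption 4, $\Lambda$ and the functions $v_h$ with $\|h\|_\infty\le1$ are uniformly analytic on $[0,\tau]$. Also $u^{-1}$ is analytic near $I=u([0,\tau])$. Hence the functions $\psi_h=v_h\circ u^{-1}$ are uniformly analytic on $I$.

For the upper bounds, let $\mathfrak D(Q)\le\varepsilon$ and take $\widetilde Q$ from Lemma 3. Since $W_1(Q,\widetilde Q)\le C\varepsilon$, it suffices to treat $\widetilde Q$. The common law of $Y$ has a bounded density on $[0,\tau)$, so $v_h$ and $\widetilde v_h$ are $C$-Lipschitz. The density of $F$ is bounded below, so every $C$-Lipschitz $f$ with $|f|\le2$ satisfies

$$\|f\|_\infty^3\le C\int f^2\,dF.\tag{22}$$

**Step 1: The drift direction.** Let $\Psi'=\Lambda\circ u^{-1}$. Choose a compact interval $I'$, containing $I$ in its interior, on which $\Psi$ is analytic and $\Psi''\ge c$.

By (10) and polynomial approximation on $[-1,1]$, $\int\operatorname{dist}(\widetilde u,I)^2\,dF\to0$ as $\varepsilon\to0$, uniformly in $Q$. By (22), $\widetilde u$ takes values in $I'$ for small $\varepsilon$.

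Apply (21) on $I'$ to $\mathcal L(f)=\int\{f(\widetilde u)-f(u)\}\,dF$ and $f=\Psi$. With (11), this bounds the integral in (16) by $C\varepsilon^\alpha$. Its integrand is at least $c(\widetilde u-u)^2$, so (22) gives

$$\|\widetilde u-u\|_\infty\le C\varepsilon^\alpha.$$

**Step 2: All risk-set means.** Apply (10), with exponent $k+1$, to $(h_0+\lambda h)/2$. The coefficient bound in (F2), applied to this polynomial in $\lambda\in[-1,1]$, gives

$$\Big|\int(\widetilde u^{\,k}\widetilde v_h-u^kv_h)\,dF\Big|\le C^{k+1}\varepsilon^\alpha.$$

Since $|\widetilde u^{\,k}-u^k|\le k\|\widetilde u-u\|_\infty$, the functional $\mathcal L(f)=\int f(u)(\widetilde v_h-v_h)\,dF$ satisfies the hypothesis of (21). Thus

$$\int(\widetilde v_h-v_h)^2\,dF=\int(\widetilde v_h^{\,2}-v_h^2)\,dF-2\mathcal L(\psi_h)\le C\varepsilon^\alpha.$$

By (22),

$$\sup_{\|h\|_\infty\le1}\|\widetilde v_h-v_h\|_\infty\le C\varepsilon^\alpha.\tag{23}$$

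**Step 3: Moments of the event measure.** Equations (12) and (23) give $|\mathcal R(h,v_h^k)|\le C^{k+1}\varepsilon^\alpha$. Extracting the coefficient of $\lambda$ as in Step 2 bounds the left side of (17) by $C^{k+1}\varepsilon^\alpha$.

The case $h=h_0$ also shows that $f\mapsto C^{-k}\mathcal R(h_0,u^{k-1}f(u))$ satisfies the hypothesis of (21), with constants independent of $k\ge1$. Taking $f=\psi_h$ controls the second term of (17). Therefore

$$|\mathcal R(h,u^k)|\le C^{k+1}\varepsilon^\alpha\|h\|_\infty,\qquad k\ge0.\tag{24}$$

**Step 4: The upper bounds.** By Kantorovich duality and smoothing, it suffices to consider test functions $g_0(x,y)+\delta g_1(x,y)$ with $|g_i|+|\partial_yg_i|\le C$. For $P=P_0,\widetilde Q$,

$$\mathbb E_Pg_i(X,Y)=v^P_{g_i(\cdot,0)}(0)+\int_0^\tau S(t)\,v^P_{\partial_yg_i(\cdot,t)}(t)\,dt.$$

By (23), these expectations differ by at most $C\varepsilon^\alpha$. It remains to bound $\int g_1\,dR$.

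In case (ii), $\Delta=\mathbf 1(Y<\tau)$ almost surely under both laws. Hence

$$\Delta g_1(X,Y)=g_1(X,Y)-g_1(X,\tau)+\Delta g_1(X,\tau).$$

Equations (23) and (9) control the three terms and prove (ii).

In general, (8) and the lower bound on $u'$ show that $\{\mathcal K^{-1}g_1(x,\cdot)\}\circ u^{-1}$ is bounded and Lipschitz on $I$, uniformly in $x$. By (F2), it is within $C/d$ of a polynomial $\sum_{k\le d}\eta_k(x)z^k$, with Borel coefficients satisfying $\|\eta_k\|_\infty\le C^{d+1}$. By (24),

$$\Big|\int g_1\,dR\Big|\le\frac Cd+\sum_{k\le d}|\mathcal R(\eta_k,u^k)|\le\frac Cd+C^{d+1}\varepsilon^\alpha.$$

Taking $d$ to be a small multiple of $\log(1/\varepsilon)$ proves the upper bound in (i).

**Step 5: The lower bound.** Suppose $P_0(\Delta=0,Y<\tau)>0$. By continuity of $f_0(\cdot\mid x)$, there are an interval $\mathcal J$ and a set $B$ with $P_0(X\in B)>0$ such that $f_0,f_1\ge c$ on $B\times\mathcal J$. Since $X$ is atomless, some coordinate $X_j$ has positive variance given $X\in B$. Put

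$$\chi(x)=\gamma\,\mathbf 1_B(x)\{x_j-\mathbb E[X_j\mid X\in B]\},$$

with $\gamma>0$ small enough that $|\chi|\le c$.

Identify $\mathcal J$ affinely with $[-1,1]$. For $k\ge1$, define

$$\rho_k(\cos t)=\operatorname{sign}\sin((k+1)t),\qquad t\in\arccos([-1,1]),$$

and set $\rho_k=0$ outside $\mathcal J$. This function has $k$ sign changes and is orthogonal to every polynomial $f$ of degree below $k$. Indeed, $f(\cos t)\sin t$ is a sine polynomial of degree at most $k$, whereas the square wave has only frequencies at least $k+1$.

Let $Q_k$ be the law (19) with $\rho=\rho_k$. It belongs to $\mathcal Q$ and shares the outcome margin and all partial likelihoods of $P_0$. Since $|\rho_k|=1$ almost everywhere on $\mathcal J$, its total variation distance from $P_0$ is positive and independent of $k$.

For $A\in\mathcal A$, Assumption 4 keeps $\mu(\mathbf 1_A)$ and $v_{\mathbf 1_A}$ uniformly away from $0$ and $1$. By (1), $|\beta_A(P_0)|\le C$ and $J\ge c$ at that coefficient. The functions $S^{(0)}(\beta_A,\cdot)$ are uniformly analytic and bounded below on $[0,\tau]$. They are therefore bounded away from zero on a smaller common complex neighborhood. It follows that $\Gamma(x,\cdot)$ in (20) is uniformly analytic over $x$ and $A$. Orthogonality and (F2) give

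$$\mathfrak D(Q_k)\le Ce^{-ck}.$$

Let $E_k$ consist of the endpoints of $\mathcal J$ and the sign changes of $\rho_k$. These points divide $\mathcal J$ into intervals of lengths $l_0,\dots,l_k$. The function $\delta\,x_j\,\rho_k(y)\operatorname{dist}(y,E_k)$ is $C$-Lipschitz, so

$$C\,W_1(Q_k,P_0)\ge\mathbb E[\chi(X)X_j]\sum_{i=0}^k\frac{l_i^2}{4}\ge\frac{\mathbb E[\chi(X)X_j]\,|\mathcal J|^2}{4(k+1)}.$$

Here $\mathbb E[\chi(X)X_j]>0$. Taking $k$ to be a large multiple of $\log(1/\varepsilon)$ gives $\mathfrak D(Q_k)\le\varepsilon$ and $W_1(Q_k,P_0)\ge c/\log(1/\varepsilon)$. ∎
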